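# Convergence orders of the central path that no semidefinite reformulation can improve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Da Cruz Neto, Ferreira and Monteiro proved that the central path of a degenerate semidefinite program (SDP) converges with order $1/2$ when its degenerate blocks are $O(\sqrt\nu)$. We ask which convex problems can be brought into this class, allowing every exact SDP formulation, of any size, that is primal and dual strictly feasible. For every integer $k\ge2$ and every finite $p$, we construct a compact convex set in $\mathbb R^{3k+8}$ with a vertex at which it agrees with its tangent cone to order at least $p$. For an open set of linear objectives this vertex is a sharp minimum, yet the best order of convergence of the primal-dual central path, over all formulations, is exactly $1/k$. This cannot happen in the plane. At a sharp minimum of a plane convex semialgebraic body, we show that the best order is an explicit function of the order of contact with the tangent cone. We also determine all pairs of orders that the two degenerate blocks of a strictly feasible SDP can have, and give an application to convex quadratically constrained problems.

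**Key words:** central path, semidefinite programming, strict complementarity, semidefinite lifts, order of convergence.

**AMS subject classification:** 90C22, 90C25, 90C51, 14P10.

## 1 Introduction

A convex problem that has one SDP formulation has many, and their central paths can behave very differently as the barrier parameter $\nu$ tends to zero. This paper studies the best order of convergence of the primal-dual central path that can be reached by choosing the formulation.

For a fixed SDP much is known. The central path converges to a maximally complementary pair [8, 11]. Under strict complementarity it converges with order 1 (Luo, Sturm and Zhang [13]) and is analytic at $\nu=0$ (Halická [10]). Da Cruz Neto, Ferreira and Monteiro [6] treated degenerate problems whose blocks $X_T(\nu)$ and $S_T(\nu)$ are both $O(\sqrt\nu)$, which they call condition A4. They proved that the order is then $1/2$ and that A4 already follows from $\|X_T\|\|S_T\|=O(\nu)$. They also determined when the standard formulation of a convex quadratically constrained problem satisfies A4.

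In general the order can be exponentially small in the matrix size. Basu and Mohammad-Nezhad [2, 3] bound the order and the ramification of the path, and weighted paths are treated in [14]. The link with singularity degree is studied by Sturm [21], by Sremac, Woerdeman and Wolkowicz [20], and by Pataki [15], who gives a normal form for degenerate SDPs under row operations and congruences. These results leave open whether slow convergence can be removed by changing the constraints and the auxiliary variables. Generic strict complementarity [1] does not settle this, because the objective of a lifted problem ignores the auxiliary variables and so is not generic.

We study the question at sharp minima. There the solution is unique, it does not move when the objective is perturbed, and the projection of every central path converges to it with order at least 1. The natural remaining invariant is the order $p$ of contact between the feasible set and its tangent cone. We prove that no formulation has order greater than

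$$
\Phi(p)=\begin{cases}1,& p\ge 2,\\ 1/2,& 4/3\le p<2,\\ 1/3,& 6/5\le p<4/3,\\ 2-2/p,& 1<p<6/5,\end{cases}\tag{1}
$$

and that this bound is attained for every plane convex semialgebraic body.

Our main result, Theorem 4, shows that without a bound on the dimension, no finite order of contact guarantees any order of convergence. It gives sets in $\mathbb R^{3k+8}$ with $p$ arbitrarily large and best order exactly $1/k$. For $k\ge3$ these problems have no formulation that is strictly complementary or satisfies A4. We know of no earlier result that determines the best order over all formulations of a degenerate problem.

The proof starts from the correspondence between lifts and factorizations of Gouveia, Parrilo and Thomas [9]. We use it in the form of sums of squares of semialgebraic functions, following Scheiderer [18, 19] and Fawzi [7]. The new step uses Bertini's theorem to show that all the squares share a common factor. This forces a slowly decaying term into every formulation. The proofs of Theorems 1 and 2 use Hoffman's lemma in the manner of [6].

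The paper is organized as follows. Section 2 gives the definitions and basic estimates, and Section 3 collects tools for building formulations. Section 4 determines the possible orders of the degenerate blocks. Section 5 proves the bound (1) and its attainment in the plane. Section 6 contains the main construction, and Section 7 treats quadratic constraints.

### 1.1 Notation and terminology

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $X\bullet S=\operatorname{tr}XS$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The principal submatrix of $X$ indexed by $J$ is $X_J$. A *pencil* is an affine map $z\mapsto X(z)\in\mathcal S^n$. It is *strictly feasible* if $X(z)\succ0$ for some $z$.

A set is *representable* if it is an affine image of $\{z:X(z)\succeq0\}$ for some pencil. We use the standard calculus of representable sets, including the hypographs of geometric means with rational weights [4]. Every convex semialgebraic subset of $\mathbb R^2$ is representable [17, Theorem 6.8]. Hence so is every closed pointed convex semialgebraic cone in $\mathbb R^3$.

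A *Nash function* is an analytic semialgebraic function. We use semialgebraic selection, generic analyticity and Puiseux expansions as in [5].

## 2 Preliminaries

This section defines the orders that we study and the notion of a formulation. Consider the pair

$$
(P)\ \ \min\{C\bullet X:\mathbb AX=h,\ X\succeq0\},\qquad (D)\ \ \max\{h^Ty:\mathbb A^*y+S=C,\ S\succeq0\},
$$

and put $\mathcal X=\{X:\mathbb AX=h\}$. As in [6], we always assume:

**A1)** $\mathbb A$ is surjective.

**A2)** $(P)$ and $(D)$ are strictly feasible.

The central path consists of the feasible pairs with $X(\nu)S(\nu)=\nu I$. Its limit $(X^*,S^*)$ is an optimal pair of maximal rank [8, 11]. In a suitable orthonormal basis, indexed by $B\cup T\cup N$,

$$
X^*=\operatorname{Diag}(X_B^*,0,0),\qquad S^*=\operatorname{Diag}(0,0,S_N^*),\qquad X_B^*\succ0,\quad S_N^*\succ0 .
$$

Strict complementarity means $T=\emptyset$. Since the path is semialgebraic, there are positive rationals $\rho,a,b$ with

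$$
\|X(\nu)-X^*\|+\|S(\nu)-S^*\|=\Theta(\nu^\rho),\qquad \|X_T(\nu)\|=\Theta(\nu^a),\qquad \|S_T(\nu)\|=\Theta(\nu^b).
$$

If $T=\emptyset$ we put $a=b=1$. We call $\rho$ the *order* of the SDP. The $T$-blocks of the limit vanish and $X(\nu)\bullet S(\nu)=n\nu$, so

$$
\rho\le\min\{a,b\}.\tag{2}
$$

For $T\neq\emptyset$, condition **A4** of [6] says that $a,b\ge1/2$.

**Lemma 1.** For $\nu$ in any bounded interval $(0,\bar\nu]$, the following hold.

i) If $X$ is feasible and $X\bullet S^*\le\nu$, then $X\preceq(n+1)X(\nu)$. If $S$ is feasible and $X^*\bullet S\le\nu$, then $S\preceq(n+1)S(\nu)$.

ii) $X_N(\nu)=O(\nu)$ and $S_B(\nu)=O(\nu)$.

iii) $S_T(\nu)\succeq\nu X_T(\nu)^{-1}$. In particular $a,b\le1$.

*Proof.* For feasible $X$, the relation $(X-X(\nu))\bullet(S(\nu)-S^*)=0$ reads

$$
X\bullet S(\nu)+X(\nu)\bullet S^*=X\bullet S^*+n\nu .
$$

In case i) this gives $X\bullet X(\nu)^{-1}\le n+1$, and the dual statement is symmetric. Taking $X=X^*$ gives ii). Finally, a principal block of the inverse of a positive definite matrix dominates the inverse of that block, which gives iii). □

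We use Hoffman's lemma only for equations:

**(H)** If $V$ is a finite-dimensional space and $L$ is a linear map on $V$, then each $v\in V$ lies within $O(\|Lv\|)$ of the null space of $L$.

**Definition 1.** Let $K\subset\mathbb R^d$ be closed and convex, and let $\ell$ be a linear form. A *formulation* of $(K,\ell)$ is a pair $(P),(D)$ satisfying A1 and A2, together with an affine map $\pi$, such that $\pi$ maps the feasible set of $(P)$ onto $K$ and $C\bullet X-\ell(\pi X)$ is constant on $\mathcal X$.

Models written in the form $(D)$ are covered by exchanging the two problems. In any formulation,

$$
\ell(\pi X)-\min_K\ell=S^*\bullet X\qquad(X\in\mathcal X).
$$

By strong duality, every affine function $g\ge0$ on $K$ has a *certificate*, that is, a matrix $S_g\succeq0$ and a number $\kappa_g\ge0$ with

$$
g(\pi X)=S_g\bullet X+\kappa_g\qquad(X\in\mathcal X).\tag{3}
$$

This needs only strict feasibility of $(P)$.

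**Definition 2.** Let $K$ be compact, convex and semialgebraic, with $0\in K$. We say that $\ell$ has a *sharp minimum* at $0$ if $\|x\|\le L\ell(x)$ on $K$ for some $L\ge1$. Let $\mathcal C=\operatorname{cl}(\mathbb R_+K)$ be the tangent cone. The *contact exponent* $p$ is the supremum of all $q$ such that $\operatorname{dist}(x,K)=O(\|x\|^q)$ as $x\to0$ in $\mathcal C$.

By semialgebraicity, $p$ is either $\infty$ or a rational number greater than 1. The minimum is sharp exactly when $\ell>0$ on $\mathcal C\setminus\{0\}$, which is an open condition on $\ell$.

## 3 Some technical results

The three lemmas of this section are used to build formulations and to compute their orders. The first makes the auxiliary variables of a pointed cone small whenever the objective is small.

**Lemma 2.** Let $H$ be a closed representable cone of dimension at least 2, and let $\ell$ be a linear form that is positive on $H\setminus\{0\}$. There are an injective, strictly feasible linear pencil $A(z)$ and a linear map $\pi$ from $\{z:A(z)\succeq0\}$ onto $H$ such that $\ell(\pi z)>0$ whenever $A(z)\succeq0$ and $z\ne0$.

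*Proof.* Write the compact set $Q=H\cap\{\ell=1\}$ as $\pi(\{X\in\mathcal X:X\succeq0\})$, where $\mathcal X\subset\mathcal S^n$ is affine and $n$ is minimal. Then $\mathcal X$ contains a positive definite matrix, since otherwise we could restrict to a proper face.

Suppose that the feasible set has a recession direction $Z\succeq0$, $Z\neq0$. As $Q$ is bounded, $\pi$ is constant along $Z$, so every certificate (3) satisfies $S_g\bullet Z=0$. It therefore involves only the compression $X'$ of $X$ to the null space of $Z$. Every affine function is bounded below on $Q$, so $\pi X$ depends only on $X'$. Moreover, $X'\succeq0$ implies that $\pi X$ satisfies every inequality valid on $Q$. This contradicts the minimality of $n$, so the feasible set is bounded.

Write $\mathcal X=\{A_0+\sum_i z_iA_i\}$ with $A_1,A_2,\dots$ linearly independent. Take $A(z)=\operatorname{Diag}(z_0A_0+\sum_i z_iA_i,\ z_0)$ and homogenize $\pi$. Then $\ell(\pi z)=z_0$, and a feasible $z$ with $z_0=0$ is zero. □

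Next let $X(z)$ be an injective block diagonal pencil and $\ell(z)$ a linear form. We regard $\min\{\ell(z):X(z)\succeq0\}$ as a problem $(P)$ in which $\mathcal X$ is the image of the pencil.

Fix $\beta\in(0,1]$. Give each variable $z_j$ a *weight* $\omega_j\in\{0\}\cup[\beta,1]$, with $\omega_j=1$ if $z_j$ occurs in $\ell$. Give each row $i$ a *label* $\alpha_i\in[0,1]$. Put

$$
z_j=\nu^{\omega_j}\zeta_j,\qquad \tilde X_{il}(\zeta,\nu)=\nu^{-(\alpha_i+\alpha_l)/2}X_{il}(z).
$$

For a diagonal block $Y$ of $X$, let $\tilde Y$ be the corresponding block of $\tilde X$, and put $\hat Y=\nu(\det\tilde Y)Y^{-1}$. Call a function *regular* if it is a finite sum of terms $\nu^\gamma P(\zeta)$, where $P$ is a polynomial and either $\gamma=0$ or $\gamma\ge\beta$.

**Lemma 3.** Assume the following.

a) As $\nu\downarrow0$, $\tilde X(\cdot,\nu)$ tends to an injective, strictly feasible pencil, and $\ell(\zeta)$ has bounded sublevel sets on its feasible set.

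b) For every block $Y$, both $\det\tilde Y$ and the entries of $\hat Y$ are regular.

Then A2 holds and $\rho\ge\beta$. If $\beta=1/k$ for an integer $k$ and all weights and labels are multiples of $\beta$, then b) follows from a).

*Proof.* Up to a constant, the barrier function $\ell(z)/\nu-\log\det X(z)$ equals $\ell(\zeta)-\sum_Y\log\det\tilde Y$. By a), its limit at $\nu=0$ has a minimizer $\zeta^*$ with positive definite Hessian. By b), near $\zeta^*$ the function differs from this limit by $O(\nu^\beta)$ in the $C^2$ norm. Hence it has a critical point $\zeta(\nu)=\zeta^*+O(\nu^\beta)$, at which $X\succ0$.

At this point $\nu X^{-1}$ is strictly dual feasible, so A2 holds and the point is central. Each $z_j(\nu)$ is a constant plus $O(\nu^\beta)$. The same is true of each block $\hat Y/\det\tilde Y$ of $S(\nu)$. Thus $\rho\ge\beta$.

For the last claim, let $\sigma$ be the sum of the labels of $Y$. Then $\det\tilde Y=\nu^{-\sigma}\det Y$ and $\hat Y=\nu^{1-\sigma}\operatorname{adj}Y$ are Laurent polynomials in $\nu^\beta$. They stay bounded as $\nu\downarrow0$, by a) and the identity $\hat Y_{il}=\nu^{1-(\alpha_i+\alpha_l)/2}(\operatorname{adj}\tilde Y)_{il}$. So no negative powers occur. □

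The last tool is a tower of $2\times2$ blocks as in [4], indexed by a mediated set in the sense of Reznick [16]. Let $a,b$ be positive rationals such that

$$
\big(a=\tfrac12\ \text{ or }\ 2a+b\le1\big)\quad\text{and}\quad\big(b=\tfrac12\ \text{ or }\ a+2b\le1\big).\tag{4}
$$

Let $m$ be their least common denominator, and put

$$
M(a,b)=\{0,1\}\cup\big(\tfrac1m\mathbb Z\cap[a,1-b]\big).
$$

By (4), each $\alpha\in M(a,b)\setminus\{0,1\}$ is the midpoint of two elements $\alpha^-<\alpha^+$ of $M(a,b)$. We take $(0,2a)$ for $\alpha=a$, $(1-2b,1)$ for $\alpha=1-b$, and $\alpha\pm1/m$ otherwise. For $\xi=(\xi_\alpha)_{\alpha\in M(a,b)}$, let $G(\xi)$ be block diagonal, with all the scalars $\xi_\alpha$ and the blocks

$$
\begin{pmatrix}\xi_{\alpha^-}&\xi_\alpha\\ \xi_\alpha&\xi_{\alpha^+}\end{pmatrix},\qquad 0<\alpha<1 .
$$

**Lemma 4.** If $G(\xi)\succeq0$, then $0\le\xi_\alpha\le\xi_0^{1-\alpha}\xi_1^\alpha$. For any $\xi_0,\xi_1\ge0$, these upper bounds form a feasible point. If $\xi_0,\xi_1>0$, the other entries can be chosen so that $G(\xi)\succ0$.

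*Proof.* For $\varepsilon>0$, the ratios $r_\alpha=\xi_\alpha/[(\xi_0+\varepsilon)^{1-\alpha}(\xi_1+\varepsilon)^\alpha]$ satisfy $r_\alpha^2\le r_{\alpha^-}r_{\alpha^+}$. If their maximum exceeded 1, the largest $\alpha$ attaining it would lie in $(0,1)$ and would violate this inequality. Letting $\varepsilon\downarrow0$ proves the first claim. The second is immediate. For the third, take $\xi_\alpha=\xi_0^{1-\alpha}\xi_1^\alpha\exp(\alpha^2-\alpha)$. □

## 4 Orders of the degenerate blocks

We now determine all possible pairs $(a,b)$. This shows exactly how far the hypothesis of [6] can be relaxed.

**Theorem 1.** The pairs $(a,b)$ that occur for SDPs satisfying A1, A2 and $T\ne\emptyset$ are exactly the pairs of positive rationals satisfying (4). Each occurs for an SDP with $\rho=\min\{a,b\}$.

*Proof.* Let $V$ be the space of matrices in the null space of $\mathbb A$ whose rows in $N$ vanish. The rows in $N$ of $X(\nu)-X^*$ are $O(\sqrt\nu)$ by Lemma 1. So (H) gives $U(\nu)\in V$ with

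$$
U_T(\nu)=X_T(\nu)+O(\sqrt\nu).\tag{5}
$$

No $U\in V$ has $U_T\succ0$. Otherwise, by a Schur complement, $X^*+\tau U$ would be an optimal solution of larger rank for small $\tau>0$. Thus $\lambda_{\min}(X_T(\nu))=O(\sqrt\nu)$, and Lemma 1(iii) gives $b\le1/2$. By symmetry, $a\le1/2$.

Suppose that $a<1/2$, and let $Z\succeq0$ be an accumulation point of $X_T(\nu)/\|X_T(\nu)\|$. By (5), $Z=U_T$ for some fixed $U\in V$. We have $U\bullet S(\nu)=U\bullet S^*=0$ and $\operatorname{tr}Z\ge1$. Lemma 1 now gives

$$
\frac{\nu}{\|X_T(\nu)\|}\le Z\bullet S_T(\nu)=-U_B\bullet S_B(\nu)-2U_{TB}\bullet S_{TB}(\nu)=O(\nu^{(1+b)/2}).
$$

Hence $1-a\ge(1+b)/2$, that is, $2a+b\le1$. The second half of (4) is symmetric.

Conversely, given (4), consider $\min\{\xi_1:G(\xi)\succeq0,\ \xi_0=1\}$. Give $\xi_\alpha$ weight $\alpha$, and label each row by the index of its diagonal entry. Then $\tilde X$ does not depend on $\nu$, and the barrier function has a minimizer by Lemma 4. Therefore

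$$
X_{il}(\nu)=\nu^{(\alpha_i+\alpha_l)/2}X_{il}(1),\qquad S_{il}(\nu)=\nu^{1-(\alpha_i+\alpha_l)/2}S_{il}(1).
$$

So $T$ consists of the rows with label in $(0,1)$, and its blocks have orders $a$ and $b$. Within each block, $(\alpha_i+\alpha_l)/2\in M(a,b)$. Hence $\rho=\min\{a,b\}$. □

**Corollary 1.** Let $T\neq\emptyset$. Each of the conditions

$$
\|X_T(\nu)\|\,\|S_T(\nu)\|=o(\nu^{3/4}),\qquad \max\{\|X_T(\nu)\|,\|S_T(\nu)\|\}=o(\nu^{1/3})
$$

implies A4, and in neither can $o$ be replaced by $O$. The orders of SDPs satisfying A1 and A2 are exactly $1$, $1/2$ and the rationals in $(0,1/3]$.

*Proof.* If A4 fails, we may assume that $2a+b\le1$. Since $b\le1/2$, this gives $a+b\le3/4$ and $\min\{a,b\}\le1/3$. The pairs $(1/4,1/2)$ and $(1/3,1/3)$ show sharpness. The last claim follows from (2) and Theorem 1, because $\rho=1$ when $T=\emptyset$ [13] and $\rho=1/2$ under A4 [6, Theorem 6]. □

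## 5 Sharp minima and the contact exponent

In this section we bound the order of every formulation in terms of the contact exponent. We then show that the bound is attained in the plane.

**Theorem 2.** Let $K\subset\mathbb R^d$ be compact, convex and semialgebraic, with contact exponent $p$ at $0$, and let $\ell$ have a sharp minimum at $0$. Every formulation of $(K,\ell)$ satisfies $b\le2-2/p$ and $\rho\le\Phi(p)$.

*Proof.* Let $c$ be a linear form with $\|c\|\le1$, and put $\nu=-\min_Kc\ge0$. We claim that, for a constant $\Lambda$ independent of $c$,

$$
c+\Lambda\nu^{b/2}\ell\ge0\quad\text{on }K,\text{ and hence on }\mathcal C.\tag{6}
$$

We may assume $\nu>0$. Let $S$ and $S'$ be certificates of $c+\nu$ and $L\ell-c$. Adding their identities (3) shows that $(S+S')/L$ is dual feasible. Since $\pi X^*=0$, it also shows that $X^*\bullet(S+S')\le\nu$. By Lemma 1, $S\preceq L(n+1)S(\nu)$. So all entries of $S$ outside the block $S_N$ are $O(\nu^{b/2})$.

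Apply (H) to the space of pairs $(c,S)$ for which $c(\pi X)-S\bullet X$ is constant on $\mathcal X$. We obtain such a pair $(\bar c,\bar S)$ within $O(\nu^{b/2})$ of $(c,S)$, with $\bar S$ supported on the block $N$. Evaluation at $X^*$ shows that its constant is zero. As $S_N\succeq0$, every feasible $X$ satisfies

$$
\bar c(\pi X)=\bar S_N\bullet X_N\ge-O(\nu^{b/2})\operatorname{tr}X_N\ge-O(\nu^{b/2})\,\ell(\pi X).
$$

Sharpness gives $|c-\bar c|\le O(\nu^{b/2})\ell$ on $K$, and (6) follows.

For $x\in\mathcal C$ we now have

$$
\operatorname{dist}(x,K)=\max_{\|c\|\le1}\big(\min_Kc-c(x)\big)\le\sup_{\nu\ge0}\big(\Lambda\nu^{b/2}\ell(x)-\nu\big)=O\big(\|x\|^{2/(2-b)}\big).
$$

Thus $b\le2-2/p$. If $p<2$, then $b<1$, so $T\ne\emptyset$ and $\rho\le1/2$ by Theorem 1. If $p<4/3$, then $b<1/2$, so $a+2b\le1$ and $\rho\le\min\{1/3,\,2-2/p\}$. □

For the converse we describe an arbitrary boundary arc by one power inequality and constraints that are homogeneous.

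**Lemma 5.** Let $q\in(1,2]$ be rational. Let $g\ge0$ be convex and semialgebraic on an interval $[0,\delta]$, with $g(0)=0$ and $g(u)=O(u^q)$. There are $u_0,\Lambda>0$ and a closed representable cone $H_g\subset\{(u,v,w,r):0\le w,r\le\Lambda u\}$ such that, for $0\le u\le u_0$,

$$
v\ge g(u)\iff(u,v,w,r)\in H_g\ \text{ and }\ r\ge w^q\ \text{ for some }w,r .
$$

If $u>0$, one can take $r>0$.

*Proof.* Define $\psi(u^{q-1})=g(u)/u$, with $\psi(0)=0$. Then $\psi$ is nondecreasing and $\psi(\tau)=O(\tau)$. If $\psi$ is convex on some interval $[0,\tau_0]$, let $H_g$ be the closure of

$$
\{(u,v,w,r):\ w=u>0,\ \ 0\le r\le\tau_0u,\ \ v\ge u\,\psi(r/u)\}.
$$

The equivalence follows from the monotonicity of $\psi$.

Otherwise the Puiseux expansion of $\psi$ shows that $g(u)=\gamma u^q-\gamma'u^{q'}+\cdots$ with $\gamma,\gamma'>0$ and $q'>q$. Inverting $g'$ and integrating, we find that the Legendre transform of $g$ is

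$$
g^*(\eta)=\Gamma\eta^{q/(q-1)}(1+\Gamma'\eta^{\sigma}+\cdots),\qquad\Gamma,\Gamma',\sigma>0 .
$$

Let $\varphi(\chi)=\max_{w\ge0}(\chi w-w^q)$, which is a multiple of $\chi^{q/(q-1)}$. Define $\chi(\eta)$ by $\varphi(\chi(\eta))=g^*(\eta)$. Then $\chi(\eta)=\kappa\eta+\kappa'\eta^{1+\sigma}+\cdots$ with $\kappa,\kappa'>0$, so $\chi$ is convex on some interval $[0,\eta_0]$. Define $H_g$ by

$$
0\le w,r\le u/\kappa,\qquad v-r\ge\eta u-\chi(\eta)w\quad\text{for all }\eta\in[0,\eta_0].
$$

If also $r\ge w^q$, then $v\ge\eta u-g^*(\eta)$, and the choice $\eta=g'(u)$ gives $v\ge g(u)$.

Conversely, let $v\ge g(u)$, and take $\bar\eta=g'(u)$, $w=\varphi'(\chi(\bar\eta))$ and $r=w^q$. Then $\chi'(\bar\eta)w=(g^*)'(\bar\eta)=u$. So the concave function $\eta u-\chi(\eta)w$ is maximal at $\bar\eta$, where it equals $g(u)-r$. Also $r\le w\le u/\kappa$ for small $u$. Hence the point lies in $H_g$.

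In both cases $H_g$ is given by linear conditions and one closed pointed convex semialgebraic cone in $\mathbb R^3$, so it is representable. □

**Theorem 3.** Let $K\subset\mathbb R^2$ be compact, convex and semialgebraic, with nonempty interior and contact exponent $p$ at $0$. If $\ell$ has a sharp minimum at $0$, then the largest order of a formulation of $(K,\ell)$ is $\Phi(p)$.

*Proof.* Put $\beta=\Phi(p)$ and $q=2/(2-\beta)$, so that $q\le p$. Choose coordinates $(u,v)$ in which $\mathcal C$ is the positive quadrant. For small $\varepsilon>0$, the set $K'=K\cap\{u+v\le\varepsilon\}$ is given by

$$
u,v\ge0,\qquad u+v\le\varepsilon,\qquad v\ge g_1(u),\qquad u\ge g_2(v),
$$

where $g_1$ and $g_2$ satisfy the hypotheses of Lemma 5. Take $\varepsilon$ smaller than both values of $u_0$, and such that $K''=K\cap\{u+v\ge\varepsilon\}$ is nonempty.

Let $H$ be the cone of tuples $(x',x'',\lambda,w_1,r_1,w_2,r_2)$, with $x'=(u',v')$, such that

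$$
\lambda\ge0,\quad x''\in\lambda K'',\quad(u',v',w_1,r_1)\in H_{g_1},\quad(v',u',w_2,r_2)\in H_{g_2}.
$$

The form $\ell(x'+x'')$ is positive on $H\setminus\{0\}$. Represent $H$ by a pencil $A(z)$ as in Lemma 2, and put $\mu=1-\lambda$. By Lemma 5, $K$ is the set of sums $x'+x''$ subject to $A(z)\succeq0$ and

$$
\varepsilon\mu-u'-v'\ge0,\qquad w_i^q\le r_i\mu^{q-1}\quad(i=1,2).
$$

For each $i$, introduce a vector $\xi^i$ indexed by $M(\beta,\beta)$, or by $\{0,1\}$ if $\beta=1$, with $\xi_0^i=\mu$ and $\xi_1^i=r_i$. By Lemma 4, the power inequality is equivalent to the solvability of

$$
G(\xi^i)\succeq0,\qquad W_i=\begin{pmatrix}\xi^i_{1-\beta}&w_i\\ w_i&r_i\end{pmatrix}\succeq0 .
$$

We apply Lemma 3 to the pencil with blocks $A(z)$, $\varepsilon\mu-u'-v'$, $G(\xi^i)$ and $W_i$. Give $z$ weight 1 and the new variables $\xi^i_\alpha$ weight $\alpha$. The rows of $A$ have label 1, the row of $\varepsilon\mu-u'-v'$ has label 0, and a row with diagonal entry $\xi^i_\alpha$ has label $\alpha$.

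The limit pencil has blocks $A(\zeta)$, $\varepsilon$, $G(\zeta^i)$ and $\operatorname{Diag}(\zeta^i_{1-\beta},r_i)$, where $\zeta^i_0=1$ and $\zeta^i_1=r_i(\zeta)$. The form $r_i$ is nonnegative and not identically zero on $H$, so it is positive when $A(\zeta)\succ0$. Condition a) now follows from Lemmas 2 and 4.

Condition b) is clear for $A$ and for the block $\varepsilon\mu-u'-v'$. It holds for the blocks of $G$, because $1-\alpha\in\{0\}\cup[\beta,1]$ for every index $\alpha$. Finally, in the scaled variables,

$$
\det\tilde W_i=\zeta^i_{1-\beta}r_i-\nu^\beta w_i^2,\qquad\hat W_i=\begin{pmatrix}\nu^\beta r_i&-\nu^\beta w_i\\-\nu^\beta w_i&\zeta^i_{1-\beta}\end{pmatrix}.
$$

Hence $\rho\ge\beta$, and Theorem 2 gives equality. □

**Example 1.** Minimizing $c_1t^j+c_2t^{j+1}$ on $[0,1]$ is a linear problem over the convex hull of the curve $(t^j,t^{j+1})$. If $c_1>0$ and $c_1+c_2>0$, the origin is a sharp minimum, with $p=1+1/j$. The best orders for $j=1,\dots,5$ are $1,\frac12,\frac12,\frac13,\frac13$. For $j\ge6$ the best order is $2/(j+1)$.

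## 6 Slow convergence under contact of high order

In the plane, contact of order $4/3$ is enough for order $1/2$. This section shows that no such statement holds in higher dimension.

Fix integers $k\ge2$ and $e\ge2k$, and put $p_0=(2e+1)/k$. Consider the vector of monomials

$$
\mathbf m(s,y)=(1,s,\dots,s^{k-1},s^e,s^ey)^T .
$$

The entries of $\mathbf m\mathbf m^T$ and $s\,\mathbf m\mathbf m^T$ are the *hidden* monomials $1,s,\dots,s^{k-1}$ and the $3k+8$ *visible* monomials

$$
s^j\ \ (k\le j<2k),\qquad s^{e+j}y^l\ \ (0\le j\le k,\ l\le1),\qquad s^{2e+j}y^l\ \ (0\le j\le1,\ l\le2).
$$

The *degree* of a monomial means its degree in $s$. A point $x\in\mathbb R^{3k+8}$ has one coordinate $x_{jl}$ for each visible monomial $s^jy^l$, and $x(s,y)$ denotes the vector of these monomials. Put $u=x_{k,0}$, $v=x_{2e+1,0}$ and $\theta_j=(j-k)/(2e+1-k)$. Define the closed representable cone

$$
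\mathcal C=\{x:\ 0\le v\le u,\ \ 0\le x_{jl}\le u^{1-\theta_j}v^{\theta_j}\ \text{ for all }j,l\}.
$$

Let $M_0(\xi,x)$ and $M_1(\xi,x)$ be obtained from $\mathbf m\mathbf m^T$ and $s\,\mathbf m\mathbf m^T$ by replacing each visible monomial by its coordinate and each hidden monomial $s^j$ by a variable $\xi_{j/k}$. For a constant $\Lambda\ge1$, fixed in Lemma 6, put

$$
\begin{aligned}
K_1&=\{x\in\mathcal C:\ u\le1,\ \ M_0(\xi,x)\succeq0\text{ and }M_1(\xi,x)\succeq0\text{ for some }\xi\text{ with }\xi_0=1\},\\
K_2&=\{x\in\mathcal C:\ v\ge\Lambda u^{p_0}\},\qquad\qquad K=\operatorname{conv}(K_1\cup K_2).
\end{aligned}
$$

With $\xi_1=u$, every block of the matrix $G(\xi)$ for $M(1/k,1/k)$ is a principal submatrix of $M_0$ or $M_1$. So $\xi$ is bounded by Lemma 4, and $K_1$, $K_2$ and $K$ are compact. Also $x(s,y)\in K_1$ for all $s,y\in[0,1]$.

For $t>0$ and $\eta\in[1,2]^3$, define

$$
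R(s,y,t,\eta)=\eta_1\sum_{j=0}^{k-1}\binom{-1/2}{j}s^jt^{e-j}-s^e(\eta_2+\eta_3y).\tag{7}
$$

The sum is a truncation of $t^e(1+s/t)^{-1/2}$, so

$$
(s+t)R^2\equiv\eta_1^2t^{2e+1}\pmod{s^k}.
$$

As a polynomial in $(s,y)$, therefore, $(s+t)R^2$ is a constant plus a combination of visible monomials. Let $g_{t,\eta}$ be the affine function with

$$
g_{t,\eta}(x(s,y))=(s+t)R^2,\qquad g_{t,\eta}(0)=\eta_1^2t^{2e+1}.\tag{8}
$$

**Lemma 6.** If $\Lambda$ is large enough, then $g_{t,\eta}\ge0$ on $K$ for all $t>0$ and $\eta\in[1,2]^3$.

*Proof.* Write $R=w^T\mathbf m$ with $w=w(t,\eta)$. For any $\xi$ with $\xi_0=1$ we have $g_{t,\eta}(x)=t\,w^TM_0w+w^TM_1w$, since the other hidden variables cancel. So $g_{t,\eta}\ge0$ on $K_1$.

The coefficient of $x_{jl}$ in $g_{t,\eta}$ is $t^{2e+1-j}$ times a polynomial in $\eta$. The terms with $j=2e+1$ come from $s^{2e+1}(\eta_2+\eta_3y)^2$, and they contribute at least $v$ on $\mathcal C$. Two applications of Young's inequality now give, for $x\in\mathcal C$,

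$$
\begin{aligned}
g_{t,\eta}(x)&\ge t^{2e+1}+v-\Lambda_1\sum_{j=k}^{2e}(t^{2e+1-k}u)^{1-\theta_j}v^{\theta_j}\\
&\ge t^{2e+1}+\tfrac12v-\Lambda_2t^{2e+1-k}u\ \ge\ \tfrac12v-\Lambda_3u^{p_0},
\end{aligned}
$$

with constants depending only on $k$ and $e$. Take $\Lambda\ge2\Lambda_3$. □

The next lemma is the reason why the hidden variables cannot be avoided. It uses the following form of Bertini's theorem [12, Part I, §6].

> Let $V$ be a geometrically integral affine variety over a field $\mathbb F$ of characteristic zero, and let $\phi_1,\phi_2$ be regular functions on $V$ that are algebraically independent over $\mathbb F$. For indeterminates $c_0,c_1,c_2$, the subscheme $c_0+c_1\phi_1+c_2\phi_2=0$ is geometrically integral over $\mathbb F(c_0,c_1,c_2)$.

Let $\Omega\subset\{(s,y):s>0\}$ and $\Omega'\subset\{(t,\eta):t>0\}$ be connected open semialgebraic sets. A function on $\Omega\times\Omega'$ is *separated* if it is a finite sum $\sum_iA_i(s,y)B_i(t,\eta)$ with Nash functions $A_i$ and $B_i$.

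**Lemma 7.** Suppose that $R$ changes sign on $\Omega\times\Omega'$, and let $f$ be a separated function that vanishes wherever $R$ does. Then there are nonzero real polynomials $\Delta(s,y)$ and $\Delta'(t,\eta)$ and a separated function $f_1$ such that $\Delta\Delta'f=Rf_1$.

*Proof.* All tensor products are over $\mathbb C$. The algebras $\mathfrak A=\mathbb C[s,s^{-1},y,A_i]$ and $\mathfrak B=\mathbb C[t,\eta,B_i]$ are domains, because they consist of analytic functions on connected sets. Their fraction fields $\mathfrak K$ and $\mathfrak L$ are finite extensions of $\mathbb C(s,y)$ and $\mathbb C(t,\eta)$. In particular, each element of $\mathfrak K$ or $\mathfrak L$ is an element of $\mathfrak A$ or $\mathfrak B$ divided by a polynomial. We regard $f$ as the element $\sum A_i\otimes B_i$ of $\mathfrak A\otimes\mathfrak B\subset\mathfrak K\otimes\mathfrak L$.

By (7), $R/s^e=\eta_1\phi_1-\eta_3y-\eta_2$, where $\phi_1$ is a nonconstant polynomial in $t/s$. The functions $\phi_1$ and $y$ are algebraically independent over $\mathbb C(t)$. The variety $\operatorname{Spec}(\mathfrak A\otimes\mathbb C(t))$ is geometrically integral, since $\mathbb C$ is algebraically closed. By Bertini's theorem, $(\mathfrak A\otimes\mathfrak L)/(R)$ is a domain. So its localization $\mathfrak D=(\mathfrak K\otimes\mathfrak L)/(R)$ has no zero divisors.

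Suppose that $f\ne0$ in $\mathfrak D$. Take a monic equation of least degree for $f$ in $\mathfrak D$, with coefficients in $\mathbb C(s,y)\otimes\mathbb C(t,\eta)$. Its constant term is nonzero in $\mathfrak D$ and is a multiple of $f$ there. Clearing denominators, which are units of $\mathfrak K\otimes\mathfrak L$, we obtain a polynomial $Q(s,y,t,\eta)$ that is not divisible by $R$ and lies in the ideal $(f,R)$ of $\mathfrak A\otimes\mathfrak B$. Thus $Q$ vanishes at all zeros of $R$ in $\Omega\times\Omega'$.

Since $R$ changes sign, these zeros form a set of codimension one. Also $R$ is irreducible over $\mathbb C$, being linear in $\eta$ with coprime coefficients. Hence $R$ divides $Q$, a contradiction.

Therefore $f\in R\,(\mathfrak K\otimes\mathfrak L)$. Clear the denominators, multiply them by their complex conjugates, and take real parts. □

We can now prove the main result.

**Theorem 4.** Let $k\ge2$ and $e\ge2k$, and let $K\subset\mathbb R^{3k+8}$ be the set constructed above. Let $\ell$ be any linear form that is positive on $\mathcal C\setminus\{0\}$, for example $\ell=u$. Then:

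i) $\mathcal C$ is the tangent cone of $K$ at $0$, the form $\ell$ has a sharp minimum at $0$, and the contact exponent is at least $(2e+1)/k$;

ii) every formulation of $(K,\ell)$ has $T\neq\emptyset$ and $\rho\le a\le1/k$;

iii) some formulation of $(K,\ell)$ has $\rho=1/k$.

*Proof of i).* We have $K\subset\mathcal C$, and $\|x\|_\infty=u$ on $\mathcal C$. If $x\in\mathcal C$ and $\Lambda u^{p_0-1}\le1$, then raising the coordinate $v$ to $\max\{v,\Lambda u^{p_0}\}$ gives a point of $K_2$. So $\operatorname{dist}(x,K)\le\Lambda u^{p_0}$, and i) follows.

*Proof of ii).* Fix a formulation. For $s,y\in[0,1]$, choose a feasible matrix $X(s,y)$ with $\pi X(s,y)=x(s,y)$. By Lemma 6, we can also choose a certificate $S(t,\eta)$ of $g_{t,\eta}$. Both choices can be made semialgebraic.

Uniformly in $y$ and $\eta$, the polynomial $R$ is positive when $s/t$ is small and negative when $s/t$ is large. So for small $t$ the function $g_{t,\eta}$ has a zero in $K$, and the constant in its certificate vanishes. By (8), the matrix $F=S(t,\eta)^{1/2}X(s,y)^{1/2}$ then satisfies

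$$
\|F\|^2=(s+t)R^2.\tag{9}
$$

Let $\Pi$ be the orthogonal projector onto the coordinates in $B$. We have $X^*\bullet S(t,\eta)=\eta_1^2t^{2e+1}$ and $X(s,y)\bullet S^*=\ell(x(s,y))=O(s^k)$. Using Lemma 1 for the second estimate below, we obtain

$$
S(t,\eta)^{1/2}\,\Pi=O(t^{e+1/2}),\qquad(I-\Pi)\,X(s,y)^{1/2}=O(s^{ka/2}).\tag{10}
$$

Recall that $a=1$ if $T=\emptyset$.

The map $X(s,y)^{1/2}$ is analytic outside the zero set of a nonzero polynomial. Divide this polynomial by the highest possible power of $s$, and choose a compact interval of values of $y$ on which the quotient does not vanish at $s=0$. This shows that $X(s,y)^{1/2}$ is Nash on a set $\Omega=(0,s_0)\times J$, with $J$ an open interval. Likewise $S(t,\eta)^{1/2}$ is Nash on a set $\Omega'=(0,t_0)\times J'$, with $J'$ an open box.

The polynomial $R$ changes sign on $\Omega\times\Omega'$. The entries of $F$ are separated, and by (9) they vanish wherever $R$ does. Apply Lemma 7 to each entry. Then fix $y\in J$ and $\eta\in J'$ so that none of the resulting polynomials $\Delta(\cdot,y)$ and $\Delta'(\cdot,\eta)$ is identically zero. For small $s,t>0$ we get

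$$
F(s,t)=R(s,t)\,E(s,t),\qquad\|E(s,t)\|^2=s+t,
$$

where $E$ is a finite sum of products of a semialgebraic function of $s$ and a semialgebraic matrix function of $t$. So $E$ and $F$ are convergent series in fractional powers of $s$ and $t$, whose exponents have a common denominator and are bounded below.

Let $E_0$ be the part of $E$ of lowest total degree. Then $\|E_0\|^2=s+t$, so

$$
E_0=\sum_i\Gamma_i\,s^it^{1/2-i}
$$

is a finite sum with real matrices $\Gamma_i\ne0$. The squares of the two extreme terms cannot cancel in $\|E_0\|^2$. Hence the smallest exponent $i$ is $0$ and the largest is $1/2$.

Now $R(s,t)$ is homogeneous of degree $e$ and equals $\eta_1t^e$ plus terms divisible by $s$. Therefore the coefficient of $s^{1/2}t^e$ in $F$ is $\eta_1\Gamma_{1/2}\neq0$. On the other hand,

$$
F=\big(S^{1/2}\Pi\big)X^{1/2}+S^{1/2}\big((I-\Pi)X^{1/2}\big).
$$

By (10), every term of the first summand has $t$-exponent at least $e+1/2$, and every term of the second has $s$-exponent at least $ka/2$. So the term $s^{1/2}t^e$ comes from the second summand, and $ka\le1$. Since $k\ge2$, this also gives $T\ne\emptyset$. The bound on $\rho$ follows from (2).

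*Proof of iii).* Let $H$ be the cone of triples $(x',x'',r)$ with

$$
x',x''\in\mathcal C,\qquad r\ge0,\qquad\Lambda r^{p_0-1}\le v''(u'')^{p_0-2}.
$$

It is closed and representable, and $\ell(x'+x'')$ is positive on $H\setminus\{0\}$. Represent it by a pencil $A(z)$ as in Lemma 2, and impose

$$
A(z)\succeq0,\quad\xi_0-u'\ge0,\quad M_0(\xi,x')\succeq0,\quad M_1(\xi,x')\succeq0,\quad\begin{pmatrix}1-\xi_0&u''\\u''&r\end{pmatrix}\succeq0,\tag{11}
$$

where $\xi_0$ is now a variable. These constraints express $0\le\xi_0\le1$, $x'\in\xi_0K_1$ and $x''\in(1-\xi_0)K_2$. So $x'+x''$ ranges over $K$.

We apply Lemma 3 with $\beta=1/k$. Give $z$ weight 1 and $\xi_{j/k}$ weight $j/k$ for $0\le j<k$. The rows of $A$ have label 1, the scalar row has label 0, and the rows of the last block have labels 0 and 1. A row of $M_0$ or $M_1$ whose diagonal monomial has degree $j$ is said to have degree $j$, and it receives the label $\min\{j/k,1\}$. All weights and labels are multiples of $\beta$, so only condition a) must be checked.

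The entry joining rows of degrees $j$ and $j'$ has weight $\min\{(j+j')/(2k),1\}$. This is at least the mean of the two labels, with equality exactly when $j,j'\le k$ or $j,j'\ge k$. So the limit pencil is (11) with three changes:

- the scalar block becomes $\xi_0$;
- the last block becomes $\operatorname{Diag}(1-\xi_0,r)$;
- the entries of $M_0$ and $M_1$ joining a row of degree less than $k$ to a row of degree greater than $k$ become zero.

We keep the same names for the scaled variables. The limit pencil is injective, since $A$ is injective and each $\xi_{j/k}$ occurs on the diagonal. On a sublevel set of the objective, $z$ is bounded by Lemma 2 and $0\le\xi_0\le1$. The remaining variables are then bounded by Lemma 4.

It remains to find a strictly feasible point. For $x'=\int_0^1\!\int_0^1x(s,y)\,ds\,dy\in\mathcal C$, the submatrices of $M_0$ and $M_1$ on the rows of degree at least $k$ are Gram matrices of linearly independent functions, so they are positive definite. After a small perturbation we also have $A(z)\succ0$, and hence $r>0$.

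For $0\le j<k$, let $\xi_{j/k}$ be the $j$th moment of the uniform measure of mass $1/2$ on $[0,\sigma]$. The limit of each of $M_0$ and $M_1$ is then a sum of two matrices. The first is a moment matrix of this measure, or of $s$ times this measure, on the rows of degree at most $k$. The second is the submatrix on the rows of degree at least $k$, with $O(\sigma^k)$ subtracted from the diagonal entry of degree $k$ if there is one. For small $\sigma$, each is positive definite on its own rows, and these rows cover the whole matrix. So the sum is positive definite.

Lemma 3 gives $\rho\ge1/k$, and ii) gives equality. □

The set $K$ lies between $K_2$ and $\mathcal C\cap\{u\le1\}$, two sets that agree to order $p_0$ at the origin. Both have formulations of order 1, and hence strictly complementary ones. For $K_2$, delete $x'$, the variables $\xi$ and their blocks from (11), and put $1$ in place of $1-\xi_0$. For the truncated cone, use $\operatorname{Diag}(A(z),1-u)$ with $A$ representing $\mathcal C$. In both cases Lemma 3 applies with $\beta=1$.

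The dimension in Theorem 4 does not depend on the contact exponent, but it grows with $k$. We do not know whether the best order can be arbitrarily small in a fixed dimension when $p\ge2$.

## 7 Convex quadratically constrained programming

Theorem 7 of [6] decides whether A4 holds for the standard Schur complement formulation of a convex quadratically constrained problem. In this section we show that a negative answer applies to all formulations. Write the problem as the minimization of $\ell=y_0$ over

$$
K=\{(y_0,y):\ f_0(y)\le y_0,\ \ f_j(y)\le0\ \ (j\ge1)\},
$$

with finitely many convex quadratic functions $f_j$.

**Lemma 8.** Consider any formulation of any pair $(K,\ell)$. Let $g$ be affine, nonnegative on $K$ and zero on the optimal set. Then $g(x)=O(\nu^a)$ for all $x\in K$ with $\ell(x)-\min_K\ell\le\nu\le1$.

*Proof.* Evaluating (3) at $X^*$ shows that $\kappa_g=0$ and that the rows of $S_g$ in $B$ vanish. By Lemma 1, $g(x)\le(n+1)S_g\bullet X(\nu)=O(\nu^a)$. □

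**Theorem 5.** Suppose that the standard formulation [6, (66) and (72)] of a convex quadratically constrained problem satisfies A1, A2 and $T\neq\emptyset$, but not A4. Then every formulation of $(K,\ell)$ has $\rho\le a\le1/4$.

*Proof.* Let $a_0$ and $b_0$ be the exponents of the standard formulation, in which the slack $S$ is an affine function of $(y_0,y)$. By [6, Theorem 7(i)], $X_T(\nu)=O(\sqrt\nu)$ in that formulation. Theorem 1 then gives $a_0=1/2$ and, since A4 fails, $b_0\le1/4$.

The affine function $g=\operatorname{tr}S_T$ is nonnegative on $K$ and zero on the optimal set. It is $\Theta(\nu^{b_0})$ at the central point, whose objective error is $O(\nu)$. By Lemma 8, every formulation has $a\le b_0$. □

**Example 2.** For $m\ge2$, consider

$$
\min\{y_1^2:\ y_{j+1}^2\le y_j\ \ (1\le j<m),\ \ \|y\|^2\le y_m\}.
$$

The only solution is $y=0$. For small $t>0$, the point with $y_m=t$ and $y_j=2y_{j+1}^2$ is strictly feasible. The point with $y_j=t^{2^{m-j}}$ is also feasible, and its objective value is $t^{2^m}$. Lemma 8 with $g=y_m$ shows that every formulation has $\rho\le a\le2^{-m}$, so none satisfies A4.

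The last constraint in this example is strictly convex and active. So the second clause of [6, Theorem 8(i)], that one strictly convex constraint ensures A4, needs a further hypothesis. It is valid when that constraint has a positive Lagrange multiplier, which is the case covered by the first clause.
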